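# Projection Complexity of Random Features for Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical Random Fourier features for the polynomial kernel $(q+\langle \mathbf x,\mathbf y\rangle)^p$ read the input through a single linear projection. Their variance does not grow with the degree $p$, but they are biased. Product features are unbiased, but use about $p$ projections each and have variance exponential in $p$. We ask how many projections an unbiased feature needs if its variance is to stay bounded in both degree and dimension. On the unit sphere the answer changes abruptly with the offset. Two projections suffice for $q>1$, exactly eight are needed for $q=1$, $\Theta(p)$ for $0<q<1$, and $\Theta(p^2)$ for $q=0$. On the unit ball the answer is $\Theta(p^2)$ for every offset, so normalizing the data gives a provable advantage. For $q>2$ one projection is enough, and the feature is a Hermite polynomial with a random imaginary shift. The lower bounds allow arbitrary nonlinearities and arbitrarily dependent projections.

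## 1 Introduction

A random feature map replaces a kernel by an average of $D$ independent terms, so that a linear model can stand in for a kernel machine [1]. The variance of one term determines how large $D$ must be. The number of inner products it takes with the input determines how much of the input it must read and how many weights it must store.

Several unbiased constructions exist for polynomial kernels. Random Maclaurin features [2] multiply $p$ independent projections, and Tensor Sketch [3] is a fast relative. Their variance bounds grow like $3^p$, which complex weights reduce to $2^p$ [4, 5]. Recursive sketches [6] depend only polynomially on $p$, at the price of mixing many projections into every output coordinate. Expanding the kernel in Hermite [9] or Gegenbauer [10] polynomials gives unbiased features with one projection, but with no variance bound that is uniform in $p$.

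Pennington, Yu and Kumar [7] asked whether knowing that the data have unit norm permits better features. Their Spherical Random Fourier (SRF) features use one projection and have bounded variance. They also showed that such Fourier features cannot be unbiased. Signed spectral measures [8] address the bias, but yield a difference of two inner products in place of one. This leaves open whether the obstruction belongs to the cosine or to the use of so few projections. We therefore ask: *how many projections does an exactly unbiased feature need, if its variance must not grow with the degree?* The answer is as follows.

| Inputs | Offset | Projections needed and sufficient |
|---|---|---|
| unit sphere | $q>q_*$ | $1$ |
| unit sphere | $1<q<q_*$ | $2$ |
| unit sphere | $q=1$ | $8$ |
| unit sphere | $0<q<1$ | $\Theta(p)$ |
| unit sphere | $q=0$ | $\Theta(p^2)$ |
| unit ball | any $q\ge0$ | $\Theta(p^2)$ |

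We prove that the threshold $q_*$ exists and lies in $[1.007,2]$, but we do not determine its value. In the parametrization $q=a^2/2-1$ of [7], a bounded number of projections suffices exactly when $a\ge2$, which is the range considered there.

Section 3 reduces the problem, up to a factor of two, to minimizing a weighted norm of a polynomial in one variable. Section 3.1 derives the lower bounds, and Sections 3.2 and 3.3 construct the features. Section 4 bounds their variance, and Section 5 compares them with earlier ones. To our knowledge, neither lower bounds of this kind nor unbiased one-projection features with variance bounded in $p$ were known. We first recall the facts about Hermite polynomials that we use.

## 2 Background: Hermite expansions

The material in this section is classical [12, 13]. Let $h_n$ be the orthonormal Hermite polynomials, defined by $\sum_n h_n(u)\lambda^n/\sqrt{n!}=e^{\lambda u-\lambda^2/2}$. Mehler's formula gives, for real $u,r$ and $0\le\tau<1$,

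$$\sum_n\tau^n|h_n(u+\mathrm i r)|^2=(1-\tau^2)^{-1/2}\exp\Big(\frac{\tau u^2}{1+\tau}+\frac{\tau r^2}{1-\tau}\Big).\tag{1}$$

An *activation* is a polynomial map $\sigma:\mathbb R^m\to\mathbb C^N$, with $N$ arbitrary. Put $\|\sigma\|^2=E|\sigma(u)|^2$ with $u\sim\mathcal N(0,I_m)$. Let $\mathcal H_n$ consist of the activations whose entries are combinations of products $\prod_i h_{k_i}(u_i)$ with $\sum_i k_i=n$. Every activation decomposes orthogonally as $\sigma=\sum_k\sigma_k$ with $\sigma_k\in\mathcal H_k$. If $u,u'$ are jointly Gaussian standard vectors with $E\,u u'^{T}=tI$, then

$$K_\sigma(t):=E\langle\sigma(u),\sigma(u')\rangle=\sum_k\|\sigma_k\|^2t^k.\tag{2}$$

We call $K_\sigma$ the *kernel* of $\sigma$. It is the dual activation of [9].

For $f\in\mathcal H_n$ we have $\Delta^jf\in\mathcal H_{n-2j}$, and the generating function gives the dilation formula

$$f(\sqrt v\,u)=\sum_j v^{n/2-j}\,\frac{(v-1)^j}{2^jj!}\,(\Delta^jf)(u).\tag{3}$$

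We also have

$$\|\Delta f\|^2\le n(n+m-2)\|f\|^2.\tag{4}$$

To see this, replace each $h_k(u_i)$ by $u_i^k/\sqrt{k!}$. This commutes with $\Delta$ and is an isometry onto the homogeneous polynomials with the Fischer inner product, for which $\partial_i^*=u_i$. There $\Delta^*\Delta=n(n+m-2)+\sum_{i<j}(u_i\partial_j-u_j\partial_i)^2$, and each operator being squared is skew-adjoint.

## 3 Features with few projections

Fix an integer $p\ge1$ and $q\ge0$, and put $\theta=1/(1+q)$. With $t=\langle\mathbf x,\mathbf y\rangle$, the normalized polynomial kernel is

$$K(t)=\Big(\frac{q+t}{q+1}\Big)^p=\sum_{k=0}^pb_kt^k,\qquad b_k=\binom pk\theta^k(1-\theta)^{p-k}.$$

**Definition 1.** An *$m$-projection feature* is a jointly measurable random function $\phi(\mathbf x)=f(W\mathbf x)$, where $W\in\mathbb R^{m\times d}$ and $f:\mathbb R^m\to\mathbb C$ have an arbitrary joint distribution. It is *unbiased* on a set $X$ if $E\,\mathrm{Re}\,\phi(\mathbf x)\overline{\phi(\mathbf y)}=K(\langle\mathbf x,\mathbf y\rangle)$ for all $\mathbf x,\mathbf y\in X$. Its *second moment* is

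$$\sup_{\mathbf x,\mathbf y\in X}E\big(\mathrm{Re}\,\phi(\mathbf x)\overline{\phi(\mathbf y)}\big)^2=\sup_{\mathbf x\in X}E|\phi(\mathbf x)|^4.$$

Let $V_m(p,q)$ be the supremum over $d$ of the infimum of this quantity over unbiased $m$-projection features on $\mathcal S^{d-1}$. Define $V_m^{\rm ball}(p,q)$ in the same way for the closed unit ball.

A complex feature supplies two real coordinates. If its second moment is $V$, then $D$ independent copies estimate the kernel with worst-case mean squared error between $(V-1)/D$ and $V/D$.

**Theorem 1.** *Fix $q\ge0$ and $C\ge4$. Asymptotics are as $p\to\infty$.*

1. *There is $q_*\in[1.007,2]$ such that $\sup_pV_1(p,q)$ is finite for $q>q_*$ and infinite for $q<q_*$.*
2. *If $q>1$, then $V_2(p,q)\le32\,(q/(q-1))^4$ for all $p$.*
3. *For $2\le m\le8$, $V_m(p,1)=\Theta(p^{(8-m)/2})$. Thus $\sup_pV_m(p,1)<\infty$ if and only if $m\ge8$.*
4. *The least $m$ with $V_m(p,q)\le C$ is $\Theta(p)$ if $0<q<1$, and $\Theta(p^2)$ if $q=0$.*
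5. *The least $m$ with $V_m^{\rm ball}(p,q)\le C$ is $\Theta(p^2)$.*

The proof rests on how a feature behaves *off* the sphere. Define the *profile* of an activation by

$$P_\sigma(\xi)=E\,\big|\sigma(\sqrt{1+\xi}\,u)\big|^2 .$$

This is the mean square of the activation at an input of squared norm $1+\xi$. It is a polynomial in $\xi$ of degree at most $\deg\sigma$. Stacking activations adds their kernels and their profiles, and adding unused variables changes neither. For $P=\sum_k\nu_k\xi^k$, put

$$\mathcal E_m(P)=\sum_k\frac{k!}{(m/2)_k}\,\nu_k^2,$$

where $(x)_k=x(x+1)\cdots(x+k-1)$.

**Lemma 1.** *Let $R(u)$ be the average of $|\sigma(Ou)|^2$ over $O\in O(m)$. Then $E\,R(u)^2=\mathcal E_m(P_\sigma)$.*

*Proof.* Expand $R=\sum_kr_k\ell_k(|u|^2/2)$, where $\ell_k$ are the Laguerre polynomials with generating function $(1-z)^{-m/2}e^{-sz/(1-z)}$. They are orthogonal for the law of $s=|u|^2/2$, with $E\ell_k^2=(m/2)_k/k!$. Replacing $s$ by $(1+\xi)s$ in the generating function and taking expectations gives $(1+\xi z)^{-m/2}$. Since $P_\sigma(\xi)=E\,R(\sqrt{1+\xi}\,u)$, we get $\nu_k=(-1)^kr_k(m/2)_k/k!$. The claim follows by orthogonality. □

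**Proposition 1.** *Let $U_m$ be the infimum of $\mathcal E_m(P_\sigma)$ over activations on $\mathbb R^m$ with $K_\sigma=K$. Then*

$$U_m\le V_m(p,q)\le2U_m,\qquad V_m^{\rm ball}(p,q)\ge\mathcal E_m\big((1+\theta\xi)^p\big).$$

*Proof.* The two lower bounds follow by letting $d\to\infty$, and are proved in the Supplementary Material. For the upper bound, average $\langle\sigma(Ou),\sigma(Ou')\rangle$ over $O(m)$. The result is a positive semidefinite polynomial kernel, hence the covariance of a circular complex Gaussian random polynomial $f$. Let $W$ have independent standard Gaussian entries, independent of $f$. By (2), $f(W\mathbf x)$ is unbiased on the sphere. By Lemma 1, $E|f(W\mathbf x)|^4=2E\,R(u)^2=2\mathcal E_m(P_\sigma)$. □

On the ball, unbiasedness dictates the whole profile. On the sphere it fixes only the norms $\|\sigma_k\|^2=b_k$, so different degrees can cancel in the profile. Theorem 1 measures how much cancellation is possible.

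### 3.1 Obstructions to bounded variance

If $K_\sigma=K$, then $\sigma$ has degree $p$, and Cauchy–Schwarz gives, for real $\xi$,

$$P_\sigma(\xi)^2\le\mathcal E_m(P_\sigma)\sum_{k=0}^p\frac{(m/2)_k}{k!}\,\xi^{2k}.\tag{5}$$

Each obstruction on the sphere is a lower bound on one value of the profile.

**Proposition 2.** *For $0<\xi<1$,* $\;V_m(p,q)\ge\big(\tfrac{1+\xi}{1+q}\big)^{2p}(1-\xi^2)^{m/2}$.

*Proof.* By (3), the $\mathcal H_p$ component of $\sigma(\sqrt{1+\xi}\,u)$ is $(1+\xi)^{p/2}\sigma_p$. Hence $P_\sigma(\xi)\ge(1+\xi)^p\theta^p$. The sum in (5) is at most $(1-\xi^2)^{-m/2}$. Now apply Proposition 1. □

This is informative only for $q<1$. At $q=1$ the component of degree $p-2$ takes over.

**Proposition 3.** *For fixed $m$, $V_m(p,1)=\Omega(p^{(8-m)/2})$.*

*Proof.* By (3), the $\mathcal H_{p-2}$ component of $\sigma(\sqrt2\,u)$ is $2^{(p-2)/2}(\sigma_{p-2}+\frac12\Delta\sigma_p)$. We have $\|\sigma_{p-2}\|^2=2^{-p}\binom p2$, while (4) gives $\|\Delta\sigma_p\|^2\le2^{-p}p(p+m-2)$. Therefore

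$$2\sqrt{P_\sigma(1)}\ \ge\ \sqrt{\tfrac12p(p-1)}-\tfrac12\sqrt{p(p+m-2)}=\Big(\tfrac1{\sqrt2}-\tfrac12-o(1)\Big)p.$$

At $\xi=1$ the sum in (5) equals $(m/2+1)_p/p!=O(p^{m/2})$. Thus $\mathcal E_m(P_\sigma)=\Omega(p^{4-m/2})$, uniformly in $\sigma$. □

A single projection meets a further obstruction, which extends beyond $q=1$. Its proof is in the Supplementary Material.

**Proposition 4.** *If $1\le q<9^{1/300}=1.0073\ldots$, then $V_1(p,q)$ grows at least exponentially in $p$.*

On the ball the optimum can be computed to within a factor of two.

**Proposition 5.** *Let $F=\sum_k\frac{k!}{(m/2)_k}\binom pk^2\theta^{2k}$. Then $V_m^{\rm ball}\ge F$, and $V_m^{\rm ball}\le2F$ for $m\ge2$. Moreover,*

$$1+2\theta^2p^2/m\le F\le\exp(2\theta^2p^2/m).$$

*Proof.* Since $F=\mathcal E_m((1+\theta\xi)^p)$, the lower bound is part of Proposition 1. For the upper bound, let $z=(u_1+\mathrm iu_2)/\sqrt2$ and $\sigma=(\sqrt{b_k/k!}\,z^k)_{k=0}^p$. For Gaussian $W$, Wick's formula gives $E\langle\sigma(W\mathbf x),\sigma(W\mathbf y)\rangle=K(\langle\mathbf x,\mathbf y\rangle)$ on all of $\mathbb R^d$. So $P_\sigma=(1+\theta\xi)^p$, and the feature built in Proposition 1 is unbiased on the ball. Its fourth moment $2E\,R(|\mathbf x|u)^2$ is largest at $|\mathbf x|=1$, because $R$ has nonnegative coefficients in $|u|^2$. The bounds on $F$ follow from its first two terms, and from $(m/2)_k\ge(m/2)^k$ and $\binom pk\le p^k/k!$. □

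### 3.2 Shifted Hermite features

We replace the randomly shifted cosine of [1, 7] by a Hermite polynomial with a random *imaginary* shift. The choice is suggested by quantum optics, where $h_p(\cdot+\mathrm ir)$ represents a displaced photon-added coherent state [15]. Let

$$L(s)=\sum_{j=0}^p\binom pj\frac{s^j}{j!},\qquad\Lambda(s)=\Big(\sum_{k=0}^p\binom{2k}kL^{(k)}(s)^2\Big)^{1/2},$$

where $L^{(k)}$ is the $k$th derivative.

**Lemma 2.** *For $s\ge0$, the activation $h_p(u+\mathrm i\sqrt s)$ has kernel $\sum_j\binom pj\frac{s^j}{j!}t^{p-j}$, profile $\sum_k\binom{2k}kL^{(k)}(s)(\xi/2)^k$, and fourth absolute moment $\Lambda(s)^2$.*

*Proof.* Taylor's formula gives $h_p(u+\mathrm ir)=\sum_j\big(\binom pj/j!\big)^{1/2}(\mathrm ir)^jh_{p-j}(u)$, and the kernel follows from (2).

For the profile, integrate (1) over $u\sim\mathcal N(0,1+\xi)$, with $\tau$ small. Writing $\rho=\tau/(1-\tau)$, the result is

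$$\frac{e^{s\rho}}{(1-\tau)\sqrt{1-2\xi\rho}}=\sum_{k,j}\binom{2k}k\Big(\frac\xi2\Big)^k\frac{s^j}{j!}\,\frac{\rho^{k+j}}{1-\tau}.$$

The coefficient of $\tau^p$ in $\rho^{k+j}/(1-\tau)$ is $\binom p{k+j}$, which gives the profile. Finally, $|h_p(u+\mathrm i\sqrt s)|^2$ is even in $u$, so Lemma 1 with $m=1$ gives the fourth moment. □

If $s$ is exponential with mean $q$, then $Es^j/j!=q^j$. The kernel in Lemma 2 therefore averages to exactly $(q+t)^p$. Algorithm 1 samples this mixture with importance weights.

---
**Algorithm 1** Shifted Hermite features

**Input:** degree $p$, offset $q>0$, input dimension $d$, number of features $D$.
**Output:** a map $Z:\mathcal S^{d-1}\to\mathbb C^D$ with $E\langle Z(\mathbf x),Z(\mathbf y)\rangle=K(\langle\mathbf x,\mathbf y\rangle)$.

1. Compute $A=\theta^pq^{-1}\int_0^\infty\Lambda(s)e^{-s/q}\,ds$.
2. Sample $s_1,\dots,s_D$ independently from the density $\theta^p\Lambda(s)e^{-s/q}/(qA)$ on $[0,\infty)$.
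3. Sample $\mathbf w_1,\dots,\mathbf w_D$ independently from $\mathcal N(0,I_d)$.
4. Set $Z(\mathbf x)_j=\sqrt{A/(D\Lambda(s_j))}\;h_p(\langle\mathbf w_j,\mathbf x\rangle+\mathrm i\sqrt{s_j})$.
---

By Lemma 2, a single such feature ($D=1$) is unbiased and has second moment exactly $A^2$.

### 3.3 Activations in two variables

To reach $q=1$ we dilate elements of $\mathcal H_n$. For $f\in\mathcal H_n$, define the form

$$Q_f(\alpha,\beta)=\sum_j\frac{\|\Delta^jf\|^2}{4^jj!^2}\,\alpha^{n-2j}\beta^{2j}.$$

By (2) and (3), the activation $f(\sqrt\theta\,u)$ has

$$\text{kernel }Q_f(\theta t,1-\theta)\quad\text{and profile }Q_f(v,1-v),\qquad v=\theta(1+\xi).\tag{6}$$

Take $m=2$ and $z=(u_1+\mathrm iu_2)/\sqrt2$. Itô's complex Hermite polynomials $H_{k,l}\in\mathcal H_{k+l}$ [14] are defined by $\sum\lambda^k\mu^lH_{k,l}/(k!\,l!)=e^{\lambda z+\mu\bar z-\lambda\mu}$. They satisfy $\|H_{k,l}\|^2=k!\,l!$ and $\Delta H_{k,l}=2kl\,H_{k-1,l-1}$. After normalization, their forms are

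$$Q_{k,l}=\sum_j\binom kj\binom lj\alpha^{k+l-2j}\beta^{2j}.$$

Let $\mathcal C_n$ be the cone of nonnegative combinations of the $Q_{k,l}$ with $k+l=n$. By stacking, each element of $\mathcal C_n$ equals $Q_f$ for some $f\in\mathcal H_n$ in two variables.

**Lemma 3.** *$\alpha\,\mathcal C_n\subset\mathcal C_{n+1}$.*

*Proof.* Since $Q_{k,l}=Q_{l,k}$, assume $k\le l$. The identities $(l+1)\binom lj=(l+1-j)\binom{l+1}j$ and $k\binom{k-1}j=(k-j)\binom kj$ give

$$(l+1)\,\alpha Q_{k,l}=(l+1-k)\,Q_{k,l+1}+k\,\alpha Q_{k-1,l+1}.$$

The last term is absent when $k=0$, so induction on $k$ finishes the proof. □

Consequently the following two forms lie in $\mathcal C_n$:

$$S_n=\sum_{k+l=n}Q_{k,l}=\sum_j\binom{n+1}{2j+1}\alpha^{n-2j}\beta^{2j},\qquad T_n=\sum_{l=0}^n\alpha^lS_{n-l}=\sum_j\binom{n+2}{2j+2}\alpha^{n-2j}\beta^{2j}.$$

With $T_{-1}=0$, the binomial theorem reads $(\alpha+\beta)^p=\alpha^p+\beta S_{p-1}+\beta^2T_{p-2}$.

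Choose $f^{(0)},f^{(1)},f^{(2)}$ with forms $\alpha^p$, $S_{p-1}$, $T_{p-2}$, and put $\sigma^{(j)}(u)=(1-\theta)^{j/2}f^{(j)}(\sqrt\theta\,u)$. By (6), the stack of these three activations has kernel $K$. Their profiles are

$$P_0=v^p,\qquad P_1=(1-\theta)\frac{1-(2v-1)^p}{2(1-v)},\qquad P_2=(1-\theta)^2\,\frac{1+(2v-1)^p-2v^p}{2(1-v)^2}.\tag{7}$$

## 4 Variance of the features

For $s$ exponential with mean $q$ (and $s=0$ if $q=0$), put

$$e_k=\theta^pE\,L^{(k)}(s)=\theta^p\sum_j\binom p{k+j}q^j.$$

The binomial theorem and the inequality $\binom p{k+j}\le\binom pk\binom pj$ give

$$q^ke_k\le1,\qquad e_k\le\binom pk.\tag{8}$$

**Proposition 6.** *For $q>2$, the second moment of the features in Algorithm 1 satisfies*

$$A^2\le\Big(\sum_{k\ge0}\binom{2k}k^{1/2}q^{-k}\Big)^2\le\Big(\frac q{q-2}\Big)^2,\qquad\lim_{p\to\infty}A^2=\frac q{\sqrt{q^2-4}}.$$

*Proof.* The bound follows from $\Lambda\le\sum_k\binom{2k}k^{1/2}L^{(k)}$ and (8).

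For the limit, let $J\sim\mathrm{Bin}(p,1-\theta)$. Given $J$, let $s/q$ have the Gamma distribution with shape $J+1$. Then $s$ has density $\theta^pL(s)e^{-s/q}/q$. Put

$$Y_k=q^ks^{-k}J(J-1)\cdots(J-k+1),\qquad X_k=E[Y_k\mid s]=q^kL^{(k)}(s)/L(s).$$

For fixed $k$, $Y_k\to1$ in probability as $p\to\infty$. Also $Y_k\ge0$ and $EY_k=q^ke_k\le1$. Hence $Y_k\to1$ in $L^1$, and so $X_k\to1$ in $L^1$. Since $A=E\big(\sum_k\binom{2k}kq^{-2k}X_k^2\big)^{1/2}$, the triangle inequality gives

$$\big|A-(1-4/q^2)^{-1/4}\big|\le\sum_k(2/q)^kE|X_k-1|.$$

The right side tends to zero by dominated convergence. □

**Proposition 7.** *Let $M=p\min(1/q,p)$. If $m\ge16M$, then $V_m(p,q)\le4$.*

*Proof.* With $s$ exponential of mean $q$, factor the positive semidefinite kernel $\theta^pE_s\,h_p(u+\mathrm i\sqrt s)\overline{h_p(u'+\mathrm i\sqrt s)}$ as $\langle\sigma(u),\sigma(u')\rangle$. By Lemma 2, $K_\sigma=K$, and the profile has coefficients $\nu_k=\binom{2k}k2^{-k}e_k\le2^ke_k$. By (8), $k!\,e_k^2\le M^k$. Hence $\mathcal E_m(P_\sigma)\le\sum_k(8M/m)^k\le2$. Apply Proposition 1. □

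**Proposition 8.** *If $q>1$ and $\kappa=q/(q-1)$, then $V_2(p,q)\le32\kappa^4$.*

*Proof.* By Parseval, $\mathcal E_2(P)=\sum_k\nu_k^2\le\max_{|\xi|=1}|P(\xi)|^2$. Since $\theta<1/2$, on this circle $|v|<1$, $|2v-1|\le1$ and $|1-v|\ge1-2\theta=(1-\theta)/\kappa$. So (7) gives $|P_0+P_1+P_2|\le1+\kappa+2\kappa^2\le4\kappa^2$. Apply Proposition 1. □

At $q=1$ the $k$th coefficient of $P_2$ is about $k/2$ for $k\ll p$. This leaves a logarithmic divergence at $m=8$, which one modification removes.

**Proposition 9.** *For $2\le m\le8$, $V_m(p,1)=O(p^{(8-m)/2})$.*

*Proof.* Let $p\ge3$, and let $C$ denote absolute constants. Here $\theta=1/2$ and $v=(1+\xi)/2$. Write $w=1-v=(1-\xi)/2$. The activation $\sigma^{(2)}$ supplies the terms $2^{-p}\binom pi t^{p-i}$ of $K$ with $i\ge2$ even. We split each term according to

$$1=\frac{(p-2i)^2}{p^2}+\frac{4i(p-i)}{p^2},\tag{9}$$

and replace $\sigma^{(2)}$ by one activation for each part.

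For the first part, let $g=u\cdot\nabla f^{(2)}-2f^{(2)}$ and $\sigma^{(3)}(u)=g(u/\sqrt2)/(2p)$. We have $g(\sqrt v\,u)=(2v\partial_v-2)f^{(2)}(\sqrt v\,u)$. This operator multiplies the $j$th term of (3) by $(c-i)/w$, where $i=2j+2$ and $c=(p-4)w+2$. At $v=1/2$ the multiplier is $p-2i$, so $\sigma^{(3)}$ has the required kernel.

For the second part, take $f^{(4)}$ with form $\frac{p-1}p\alpha S_{p-3}\in\mathcal C_{p-2}$, and let $\sigma^{(4)}(u)=f^{(4)}(u/\sqrt2)$. It has the required kernel by (6), because $i(p-i)\binom pi=p(p-1)\binom{p-2}{i-1}$. Its profile is $P_4=\frac{p-1}p\,v\,(1+\xi+\dots+\xi^{p-3})$.

All coefficients of $P_0$, $P_1$ and $P_4$ lie in $[0,1]$. The profile $P_3$ of $\sigma^{(3)}$ satisfies

$$4p^2w^4P_3=\sum_{i\ge2\text{ even}}\binom piv^{p-i}w^i(c-i)^2=\tfrac12(B_++B_-)-c^2v^p,$$

where $B_\pm=\sum_{i=0}^p\binom piv^{p-i}(\pm w)^i(c-i)^2$. Since $v+w=1$ and $v-w=\xi$,

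$$B_+=pvw+(4w-2)^2,\qquad B_-=p(p-1)w^2\xi^{p-2}+(2c-1)pw\,\xi^{p-1}+c^2\xi^p.$$

Fix $0\le k\le p$, put $\delta=1/(k+2)$, and let $|\xi|=1-\delta$. Then $\delta/2\le|w|\le1$, $\;p|w|\ge1/4$, $\;|c|\le Cp|w|$, and $|v|,|\xi|\le1-\delta/2$. Therefore

$$|B_+|\le Cp|w|,\qquad|B_-|+|c^2v^p|\le Cp^2|w|^2(1-\delta/2)^{p-2}.$$

Both are at most $Cp|w|^2/\delta$, so $|P_3(\xi)|\le C/(p\delta|1-\xi|^2)$. The mean of $|1-\xi|^{-2}$ over the circle is at most $1/\delta$, and $(1-\delta)^{-k}\le e$. By Cauchy's formula, the $k$th coefficient of $P_3$ has modulus at most $C(k+2)^2/p$.

Finally, $k!/(m/2)_k\le C(k+1)^{1-m/2}$ for $m\le8$. Hence

$$\mathcal E_m(P_0+P_1+P_3+P_4)\le C\sum_{k=0}^p(k+1)^{1-m/2}\Big(1+\frac{k^4}{p^2}\Big)\le Cp^{4-m/2}.$$

Apply Proposition 1. □

*Proof of Theorem 1.* Clearly $V_m$ is nonincreasing in $m$. It is also nonincreasing in $q$. Indeed, composing a feature with $\mathbf x\mapsto(\sqrt\eta\,\mathbf x,\sqrt{1-\eta})$, for $0<\eta<1$, replaces $\theta$ by $\eta\theta$ and increases neither the number of projections nor the second moment.

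Part 1 now follows from Propositions 4 and 6. Part 2 is Proposition 8, part 3 combines Propositions 3 and 9, and part 5 follows from Proposition 5.

The upper bounds in part 4 come from Proposition 7, and the lower bounds from Proposition 2. For $0<q<1$, the choice $\xi=\sqrt q$ shows that $V_m\le C$ forces $m=\Omega(p)$. For $q=0$, the choice $\xi=1/(2\sqrt m)$ gives $\log V_m\ge p/(2\sqrt m)-1/4$, which forces $m=\Omega(p^2)$. □

## 5 Comparisons

The figures in this section come from the formulas above. We report no experiments.

**SRF features.** In complex form, a Fourier feature has second moment $1$. The main experiments of [7] use $a=4$, that is, $q=7$. There Algorithm 1 also uses one projection and has no bias. Its second moment is at most $1.62$ for all $p$ and $d$, and tends to $7/\sqrt{45}\approx1.04$. For $a=3$ the corresponding figures are $3.36$ and about $1.22$. For $a=2$, no change of nonlinearity or sampling law removes the bias of a one-projection feature without making its variance exponential in $p$.

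**Product features.** Take $q=0$, $m=p$ and $\xi=2/3$ in Proposition 2. This gives $V_p(p,0)\ge2^p$. The exponential variance of Random Maclaurin features therefore persists for every function of $p$ real projections, however they are coupled.

**Dual activations.** The most direct use of (2) is $\sigma=\sum_k\sqrt{b_k}\,h_k$. All its coefficients are nonnegative, so the three-term recurrence gives $E[\sigma^2(u^2-1)]\ge2\sum_kkb_k=2\theta p$. By Cauchy–Schwarz, $E\sigma^4\ge2\theta^2p^2$, which is unbounded for every $q$.

**The role of the norm.** In Definition 1 a feature sees $\mathbf x$ only through $W\mathbf x$. If it is also given $|\mathbf x|$, our constructions extend to the ball as $\sum_k|\mathbf x|^kf_k(W\mathbf x/|\mathbf x|)$. This is unbiased by (2), and its second moment is no larger because the Ornstein–Uhlenbeck semigroup contracts $L^4$. The separation between sphere and ball thus measures the value of knowing the norm.

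**Computational cost.** By the Hermite recurrence, Algorithm 1 costs $O(d+p)$ operations per feature and input. The other constructions evaluate a polynomial of degree $p$ in $m$ variables. This takes time polynomial in $p$ for $m=2$ and $m=8$, but we make no such claim when $m$ grows. The lower bounds concern single features in sufficiently high dimension. They do not limit the running time of sketches that share projections among coordinates.

## 6 Conclusion

The bias of SRF features is not in general the price of using few projections. On the sphere, a bounded number of projections gives exact unbiasedness and bounded variance precisely when $q\ge1$, and the kernel $(1+\langle\mathbf x,\mathbf y\rangle)^p$ needs exactly eight. On the ball, every offset needs order $p^2$. The difference arises because normalization frees the feature's profile off the sphere. Two questions remain open: the value of $q_*$, and the analogue of Theorem 1 when $d$ is comparable to $p$.

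# Supplementary Material

## A Proof of the lower bounds in Proposition 1

Let $X$ be the sphere or the ball. Suppose that for every $d\ge m+2$ there is an unbiased $m$-projection feature $\phi$ on $X$ with second moment at most $V$.

*The feature is a polynomial.* This step extends an observation made for the linear kernel in [11]. Write $K(\langle\mathbf x,\mathbf y\rangle)=\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle$, with $\Phi$ a real polynomial map of degree $p$. Regard square-integrable complex random variables as a real Hilbert space. Unbiasedness says that $\Phi(\mathbf x)\mapsto\phi(\mathbf x)$ preserves inner products, so it extends to a linear map. Hence there is a random polynomial $\psi$ of degree at most $p$, with square-integrable coefficients, such that $\psi(\mathbf x)=\phi(\mathbf x)$ almost surely for each $\mathbf x\in X$. By Fubini, almost surely $\psi=\phi$ almost everywhere on $X$.

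*It involves only $m$ variables.* Choose an orthogonal matrix $O$, measurably in $W$, so that the last $d-m$ columns of $WO$ vanish. Then $\phi(O\mathbf x)$ depends only on $\mathbf x_{1:m}$. On the ball, the same holds for $\psi(O\mathbf x)$ by continuity. On the sphere, continuity shows that $\psi(O\mathbf x)$ is invariant under $O(d-m)$ acting on the last coordinates. We average over that group and substitute $1-|\mathbf x_{1:m}|^2$ for their squared norm. In both cases,

$$\psi(O\mathbf x)=g(\sqrt d\,\mathbf x_{1:m})\quad\text{on }X,$$

for a random polynomial $g$ of degree at most $p$.

Factor the second-moment matrix of the coefficients of $g$. This gives a deterministic activation $\sigma^{[d]}$ of degree at most $p$, with $\binom{m+p}p$ entries, such that

$$\langle\sigma^{[d]}(u),\sigma^{[d]}(u')\rangle=E\,g(u)\overline{g(u')}.$$

*The limit $d\to\infty$.* Let $(\mathbf x,\mathbf y)$ be a uniformly random pair of unit vectors with inner product $t$, independent of the feature. The pair $(O\mathbf x,O\mathbf y)$ has the same law and is also independent of the feature. Put $u_d=\sqrt d\,\mathbf x_{1:m}$ and $u_d'=\sqrt d\,\mathbf y_{1:m}$. Unbiasedness and Jensen's inequality give

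$$\mathrm{Re}\,E\langle\sigma^{[d]}(u_d),\sigma^{[d]}(u_d')\rangle=K(t),\qquad E|\sigma^{[d]}(u_d)|^4\le V.$$

All moments of $(u_d,u_d')$ converge to those of a standard Gaussian pair with correlation $t$. In particular, the Gram matrix of the monomials of degree at most $p$ in $u_d$ has a positive definite limit. Since $E|\sigma^{[d]}(u_d)|^2=K(1)=1$, the coefficients of $\sigma^{[d]}$ stay bounded.

A subsequential limit $\sigma$ has $K_\sigma=K$, because $K_\sigma$ is real by (2). It also has $E|\sigma(u)|^4\le V$. Averaging over $O(m)$ does not increase the $L^2$ norm of $|\sigma|^2$, so Lemma 1 gives $\mathcal E_m(P_\sigma)\le V$. This proves $U_m\le V_m$.

On the ball we also have $E|\sigma^{[d]}(\sqrt{1+\xi}\,u_d)|^2=K(1+\xi)=(1+\theta\xi)^p$ for $-1\le\xi\le0$. Hence $P_\sigma=(1+\theta\xi)^p$, which proves the second bound. □

## B Proof of Proposition 4

Let $\sigma=\sum_ka_kh_k$ be an activation in one variable, with $a_k\in\mathbb C^N$ and $|a_k|^2=b_k$. Write $P=P_\sigma$. We show that $P(q)$ is exponentially large.

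Put $c_l=4^{-l}\binom{2l}l$, and define vectors $\mu_l$ and $g_r$ by

$$a_{p-2l}=\sqrt{\frac{p!\,\theta^p}{(p-2l)!}}\;\frac{(-q)^l}{2^ll!}\,\mu_l,\qquad g_r=\sum_{l=0}^r(-1)^l\binom rl\mu_l.$$

Then $|\mu_l|^2=1/c_l$. By (3) with $v=1+q$, the coefficient of $h_{p-2r}$ in $\sigma(\sqrt{1+q}\,u)$ is

$$\sqrt{\frac{p!}{(p-2r)!}}\;\frac{(1-\theta)^r}{2^rr!}\,g_r .$$

Consequently

$$\binom p{2r}c_r(1-\theta)^{2r}|g_r|^2\le P(q).\tag{10}$$

Let $p\ge300$ and $n=\lfloor p/300\rfloor$. For $r\le2n$ we have $1/c_r\le2r+1\le p$, and so

$$|g_r|\le2^r\sqrt p\qquad(0\le r\le2n).\tag{11}$$

Next use $1-\theta\ge1/2$ and $\binom p{2r}\ge(p/2r)^{2r}$ in (10). Since $(4r/p)^r$ decreases in $r$ while $4r/p<1/e$, we obtain

$$|g_r|\le\sqrt{pP(q)}\,(4r/p)^r\le\sqrt{pP(q)}\;75^{-n}\qquad(n\le r\le2n).\tag{12}$$

Raise the identity $1-xy=(1-x)+(1-y)-(1-x)(1-y)$ to the power $2n$, and apply the linear functional $x^ly^{l'}\mapsto\langle\mu_l,\mu_{l'}\rangle$. This gives

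$$\sum_{l=0}^{2n}\binom{2n}l\frac{(-1)^l}{c_l}=\sum_{i+j+k=2n}\frac{(2n)!}{i!\,j!\,k!}(-1)^k\langle g_{i+k},g_{j+k}\rangle.$$

By the Chu–Vandermonde identity [13], the left side is ${}_2F_1(-2n,1;\tfrac12;1)=1/(1-4n)$.

In each term on the right, the larger of the two indices lies in $[n,2n]$. Bound that vector by (12) and the other by (11). Since $\sum\frac{(2n)!}{i!j!k!}2^{j+k}=25^n$, we get

$$\frac1p\le\frac1{4n-1}\le2p\sqrt{P(q)}\;75^{-n}25^n.$$

Thus $P(q)\ge9^n/(4p^4)$. For $m=1$ and $\xi=q\ge1$, the sum in (5) is at most $(p+1)q^{2p}$. Proposition 1 now gives

$$V_1(p,q)\ge\frac{81^{\lfloor p/300\rfloor}}{16\,p^8(p+1)\,q^{2p}},$$

which grows exponentially when $q<9^{1/300}$. □
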